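# The Law of the Kostlan–Shub–Smale Supremum: Log-Concavity and a Kac–Rice Approximation Uniform in Order and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azaïs, Dalmao and De Castro bound the upper tail of the spectral norm $\Gamma$ of a Gaussian symmetric tensor by a Kac–Rice integral $\delta_0(u)$, which they evaluate as a finite Hermite sum. We ask how much this bound can lose when the order $k$, the dimension $d$ and the level $u$ are all free. We show that $\delta_0$ describes the whole law of $\Gamma$. For all $k\ge3$, $d\ge2$ and $u\in\mathbb R$,
$$\mathbb P\{\Gamma>u\}=\big(1+O(N^{-c})\big)\big(1-e^{-\delta_0(u)}\big),$$
where $N$ is the dimension of the space of symmetric tensors and the constants are absolute. We also show that $\Gamma$ has a log-concave density. Together these results give a Gumbel limit in total variation whenever $k+d\to\infty$, at any relative speed. They also give, for every $(k,d)$, the order $1/(d\log k)$ of the variance and a formula for the mean that is accurate to a constant multiple of the standard deviation. The proof derives an approximate differential equation for the distribution function. It uses neither the Parisi formula nor a second moment of the number of critical points.

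## 1 Introduction

### 1.1 The noise level of Tensor PCA

Let $\mathcal T$ be the space of real symmetric tensors of order $k\ge3$ on $\mathbb R^d$, $d\ge2$, with the Frobenius inner product. Put
$$n:=d-1,\qquad N:=\dim\mathcal T=\binom{d+k-1}{k}.$$
In Tensor PCA one observes a low-rank signal plus a standard Gaussian vector $W$ of $\mathcal T$. The noise enters the analysis through the Kostlan–Shub–Smale (KSS) field and its supremum,
$$X(\theta):=\langle W,\theta^{\otimes k}\rangle,\qquad \Gamma:=\max_{\theta\in\mathbb S^{n}}|X(\theta)|.$$
In [ADD26a], where it is written $\Gamma_{1,1}$, this supremum controls the error of the profile maximum likelihood estimator. It is also the null statistic of the rank-one likelihood ratio test.

We treat the one-sided maximum at the same time. Throughout, $M$ denotes either $\Gamma$ or $\max X$, and
$$\iota:=\begin{cases}1/2&\text{if $M=\max X$ and $k$ is even},\\ 1&\text{otherwise.}\end{cases}$$

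### 1.2 The Kac–Rice integral

Let $G$ be an $n\times n$ GOE matrix, with variance $1$ off the diagonal and $2$ on it. Let $\varphi$ be the standard normal density. With $a=a(x):=x\sqrt{k/(k-1)}$, set
$$p(x):=|\mathbb S^n|\Big(\frac{k-1}{2\pi}\Big)^{n/2}\,\mathbb E|\det(aI-G)|\;\varphi(x),\qquad \delta_0(u):=\int_u^\infty p(x)\,dx. \tag{1.1}$$
Then $\delta_0(u)$ is the expected number of critical points of $X$ above $u$. Azaïs, Dalmao and De Castro [ADD26a] compute it in closed form, under the name $\delta_{\rm exact}$, and build their tail bounds on the inequality $\mathbb P\{\Gamma>u\}\le2\delta_0(u)$.

The accuracy of such bounds is classical when $(k,d)$ is fixed and $u\to\infty$. A non-asymptotic bound, however, is used at a given confidence level, with $k$ and $d$ arbitrary. This leads to our question.

> Is $\delta_0$ sharp uniformly in $(k,d,u)$? Does it say anything at the typical values of $\Gamma$, where the tail bound is vacuous?

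### 1.3 Main results

Both answers are positive.

**Theorem 1 (Uniform approximation of the law).** *There are absolute constants $c,C>0$ such that, for all $k\ge3$, $d\ge2$ and $u\in\mathbb R$,*
$$\left|\frac{\mathbb P\{M>u\}}{1-e^{-\iota\delta_0(u)}}-1\right|\le CN^{-c} \tag{1.2}$$
*and*
$$c\min\{1,\delta_0(u)\}\le\mathbb P\{M>u\}\le\min\{1,\iota\delta_0(u)\}. \tag{1.3}$$

The second result is exact and uses only symmetry. It therefore also covers the injective norms of non-symmetric and of complex Gaussian tensors.

**Theorem 2 (Log-concavity).** *Let $W$ be a standard Gaussian vector in a Euclidean space, and let $\mathcal O$ be the orbit of a unit vector under a compact group of orthogonal maps. Then $\max_{\tau\in\mathcal O}\langle W,\tau\rangle$ has a density $f$ such that $f/\varphi$ is non-decreasing and log-concave. In particular $M$ has a log-concave density for every $(k,d)$.*

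**Location and scale.** Let $y=y_k>0$ be the unique solution of
$$k=\frac{y^2}{(1+y)\log(1+y)-y}, \tag{1.4}$$
and define
$$E_0:=\frac{y+k}{\sqrt{k(1+y)}},\qquad x_*:=E_0\sqrt n,\qquad \beta:=\frac{y\sqrt n}{\sqrt{k(1+y)}}.$$
The number $E_0$ is the ground-state energy of the spherical $k$-spin model [ABČ13]. We do not use this fact.

**Corollary 3 (Fluctuations in every regime).** *Let $u_*$ solve $\iota\delta_0(u_*)=1$. As $k+d\to\infty$ in any manner, $\beta(M-u_*)$ converges to the standard Gumbel law in total variation and with all moments. In particular, with $\gamma_E$ Euler's constant,*
$$\mathbb EM=u_*+\frac{\gamma_E+o(1)}\beta,\qquad \operatorname{Var}M=\Big(\frac{\pi^2}6+o(1)\Big)\frac{k(1+y)}{(d-1)\,y^2}.$$
*Moreover, for all $k\ge3$ and $d\ge2$, with absolute constants,*
$$\Big|\mathbb EM-x_*+\frac{\log\beta}\beta\Big|\le\frac C{\sqrt{d\log k}},\qquad \frac c{d\log k}\le\operatorname{Var}M\le\frac C{d\log k}. \tag{1.5}$$

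**Remark 1 (Calibration of the likelihood ratio test).** By (1.3), the rank-one test calibrated through $2\delta_0(u)\le\alpha$ has size at most $\alpha/2$. By (1.2), a threshold solving $\delta_0(u)=-\log(1-\alpha)$ gives size $\alpha(1+O(N^{-c}))$, uniformly in $\alpha$.

**Remark 2 (Limitations).** The exponent $c$ given by the proof is small, and we do not determine the best one. Thus (1.2) is not a numerical certificate for small tensors. The case $k=2$ is excluded: there the fluctuations of $\max X$ are Tracy–Widom.

### 1.4 Related work and contributions

Earlier results on the law of $M$ mostly let one parameter grow. For $u\to\infty$ with $(k,d)$ fixed, see [TTA05, AW09]. The sequel [ADD26b] to [ADD26a] gives finite-$(k,d)$ brackets for the upper tail and studies its second-order term. The regime $k\to\infty$ with $d$ fixed belongs to the extreme value theory of smooth fields in fixed dimension [Pit96, BH26]. Non-asymptotic upper bounds on injective norms appear in [KT22, DM26].

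The closest work is that of Subag and Zeitouni [SZ17], for $d\to\infty$ with $k$ fixed. Building on the first and second moment computations of [ABČ13, Sub17], they prove that the extremal process converges to a Poisson process, and hence that the ground state is asymptotically Gumbel. We consider only the maximum. For it, Theorem 1 adds uniformity in $k$, a rate, and a relative error bound at every level.

Several of our tools are borrowed.

- Implicit formulas for the density of a maximum, and the normalized residual field of Section 3, come from [TTA05, AW09]. For the KSS field see [ADD24].
- The monotonicity of $f/\varphi$ goes back to Ylvisaker. Its use for anti-concentration is as in [CCK14].
- Lemma 2 is the exponential form of Slepian's inequality used by Stojnic [Sto25].
- Huang and Sellke [HS23] plant a critical point and bound the field on the bands around it.
- Comparing a law with its Palm version is the idea behind the Chen–Stein method.

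For the largest GOE eigenvalue, log-concavity follows from Prékopa's theorem on the Weyl chamber, see [BK24]. Theorem 2 applies the same argument to a normal cone. We know of no earlier statement of it, though its proof is short.

**Contributions.** *(i)* An approximation of the law of the KSS supremum by the closed form of [ADD26a], with relative error $O(N^{-c})$ uniformly in order, dimension and level. *(ii)* Log-concavity of that law. *(iii)* The limit law, the mean and the variance in all joint regimes of $(k,d)$. *(iv)* A method that needs only the one-point Kac–Rice formula. We show that the distribution function $F$ of $M$ satisfies $F'=\iota p\,(F+O(N^{-c}))$ in the relevant range, and we obtain the required decoupling from rotation invariance.

### 1.5 Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $O(\cdot)$ and $\asymp$ involve only such constants, and $o(1)$ refers to $N\to\infty$. Since $N\ge\max(k,d)$, only finitely many pairs $(k,d)$ have $N$ below a given bound.

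We write $f$ and $F$ for the density and distribution function of $M$. For $T\in\mathcal T$ we put $\|T\|_\infty:=\max_\theta|\langle T,\theta^{\otimes k}\rangle|$. The monic Hermite polynomials are $\mathrm{He}_j$. Finally $m_s:=\mathbb E|\langle\theta,\theta_0\rangle|^s$, for $\theta$ uniform on $\mathbb S^n$ and $\theta_0$ a fixed unit vector.

## 2 The density of the supremum

### 2.1 Normal-cone representation

*Proof of Theorem 2.* The orbit $\mathcal O$ is a compact submanifold of the unit sphere, of some dimension $m$. Fix $\tau_0\in\mathcal O$. For $\nu$ normal to $\mathcal O$ at $\tau_0$, let $S_\nu$ be minus the Hessian of $\tau\mapsto\langle\nu,\tau\rangle$ at $\tau_0$. It is linear in $\nu$, and $S_{\tau_0}=I$. The set
$$K:=\{\nu:\langle\nu,\tau\rangle\le\langle\nu,\tau_0\rangle\text{ for all }\tau\in\mathcal O\}$$
is a closed convex cone in the normal space. It contains $\tau_0$, and $S_\nu\succeq0$ on $K$.

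• The support function of $\mathcal O$ is differentiable almost everywhere, so almost every vector has a unique maximizer in $\mathcal O$. The map $(\tau,\nu)\mapsto\nu$ on the normal bundle has Jacobian $|\det S_\nu|$. The area formula and transitivity therefore give
$$f(x)=\frac{\operatorname{vol}\mathcal O}{(2\pi)^{m/2}}\,\varphi(x)\,\mathbb E\big[\det(xI+S_{W^0})\,\mathbf 1_K(x\tau_0+W^0)\big]. \tag{2.1}$$
Here $W^0$ is the component of $W$ orthogonal to $\tau_0$ and to the tangent space at $\tau_0$.

• The determinant is log-concave on positive semidefinite matrices, and $K$ is convex. So the integrand in (2.1) is jointly log-concave in $(x,W^0)$. The Gaussian density is log-concave, and marginals of log-concave functions are log-concave [Pré73]. Hence $f/\varphi$ is log-concave. Since $K+t\tau_0\subset K$ for $t\ge0$, the integrand is also non-decreasing in $x$. ∎

We now take $\mathcal O=\{\pm\theta^{\otimes k}\}$ if $M=\Gamma$, and $\mathcal O=\{\theta^{\otimes k}\}$ if $M=\max X$. The map $\theta\mapsto\theta^{\otimes k}$ multiplies lengths by $\sqrt k$. It is one-to-one for odd $k$ and two-to-one for even $k$. Hence $\operatorname{vol}\mathcal O=\iota k^{n/2}|\mathbb S^n|$ in all cases.

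Let $\tau_0=\theta_0^{\otimes k}$. Decompose $\mathcal T=\bigoplus_{j=0}^k\mathcal T_j$ orthogonally, where the forms in $\mathcal T_j$ have degree $j$ in the coordinates orthogonal to $\theta_0$. Let $P$ be the projection onto $\mathcal T_0\oplus\mathcal T_1$, and $Q$ the projection onto $\mathcal T_0\oplus\mathcal T_1\oplus\mathcal T_2$. Then $W^0=W-PW$. For $\theta=\cos\vartheta\,\theta_0+\sin\vartheta\,v$, with $v\in\mathbb S^{n-1}$ orthogonal to $\theta_0$,
$$\langle W^0,\theta^{\otimes k}\rangle=\sum_{j=2}^k\gamma_j(\vartheta)X_j(v),\qquad \gamma_j(\vartheta):=\binom kj^{1/2}\cos^{k-j}\vartheta\,\sin^j\vartheta. \tag{2.2}$$
The $X_j$ are independent centred Gaussian fields with covariance $\langle v,v'\rangle^j$.

We can write $X_2(v)=v^\top Gv/\sqrt2$, where $G$ is a GOE matrix and a function of $QW$. Then $S_{W^0}=-\sqrt{(k-1)/k}\,G$, and (2.1) becomes
$$f(x)=\iota\,p(x)\,\mathbb E[J_x\mathbf 1_{A_x}], \tag{2.3}$$
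where
$$J_x:=\frac{|\det(aI-G)|}{\mathbb E|\det(aI-G)|},\qquad A_x:=\big\{\langle W^0,\tau\rangle\le x(1-\langle\tau,\tau_0\rangle)\text{ for all }\tau\in\mathcal O\big\}.$$
Thus $A_x$ is the event that a critical point planted at $\tau_0$ with value $x$ is a global maximum. Our aim is to show that $\mathbb E[J_x\mathbf 1_{A_x}]$ is close to $F(x)$.

### 2.2 Preliminary estimates

With $y$ as in (1.4), put
$$L:=\log(1+y),\qquad z:=\frac yk,\qquad e^{2w}:=\frac{1+y}{k-1},\qquad E_\infty:=2\sqrt{\frac{k-1}k}.$$

**Lemma 1 (The constants).** *For every $k\ge3$:*

*(a) $E_0^2=(1+1/z)L=L+\frac{y+k}{1+y}=E_\infty^2\cosh^2w$;*

*(b) $z\ge1/3$ and $E_0^2\asymp\log k$, and $z<2/3$ if $k=3$;*

*(c) $e^{2w}\ge1+2z/3$, and in particular $w\ge1/10$.*

*Proof.* See Appendix A. ∎

Since $\beta=x_*z/(1+z)$ and $N\le(k+1)^n$, it follows that
$$x_*^2\asymp d\log k,\qquad x_*/4\le\beta\le x_*,\qquad \log N\le Cx_*^2. \tag{2.4}$$
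In particular $x_*\to\infty$ as $N\to\infty$. We fix a level slightly below $x_*$ and a small correlation threshold:
$$x_0:=x_*-\frac{12\log x_*}{x_*},\qquad r_1:=x_*^{-2}N^{-1/200}.$$

**Lemma 2 (Isotropic fields).** *Let $Y$ be a centred Gaussian field on $\mathbb S^{m-1}$ with covariance $\xi(\langle v,v'\rangle)$, where $\xi\ne0$ is a polynomial with non-negative coefficients and $\xi(0)=0$. Put $V=\xi(1)$ and $D=\xi'(1)$. For all $t,\eta>0$,*
$$\mathbb Ee^{t\max Y}\le(1+\eta)^{m/2}e^{t^2(V+D/\eta)/2}, \tag{2.5}$$
$$\mathbb P\{\max Y>t\}\le(1+\eta)^{m/2}\exp\Big(-\frac{t^2}{2(V+D/\eta)}\Big), \tag{2.6}$$
$$\mathbb P\{\max Y>\sqrt{mD}+t\}\le e^{-t^2/(2V)}. \tag{2.7}$$

*Proof.* We have $D\ge V$, and $\xi(s)\ge V-D(1-s)$ on $[-1,1]$ by Bernoulli's inequality. Let $g_0\in\mathbb R$ and $g\in\mathbb R^m$ be standard Gaussian and independent of $Y$. The field $Y+\sqrt{D-V}g_0$ has the same variance as $\sqrt D\langle g,\cdot\rangle$ and larger covariances. By Slepian's inequality, its maximum is stochastically smaller than $\sqrt D|g|$.

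Hence $\mathbb E\max Y\le\sqrt{mD}$, and Gaussian concentration gives (2.7). Also $\mathbb Ee^{t\max Y}\le e^{-t^2(D-V)/2}\,\mathbb Ee^{t\sqrt D|g|}$. The inequality
$$t\sqrt D|g|\le\frac{1+\eta}{2\eta}t^2D+\frac\eta{2(1+\eta)}|g|^2$$
now gives (2.5), and Chernoff's bound gives (2.6). ∎

Taking $Y=X$ and $\eta=k$ shows that $\mathbb E\Gamma^2\le Cx_*^2$. Since $f/\varphi$ is non-decreasing and $\int_t^\infty\varphi\ge\varphi(t)/(1+t)$, we have $f(t)\le(1+t)\mathbb P\{M>t\}$ for $t\ge0$. Markov's inequality gives $tf(t)\le Cx_*^2$. Therefore
$$\mathbb P\{|M-x|\le\varepsilon x\}\le C\varepsilon x_*^2\qquad(x>0,\ 0<\varepsilon\le1/2). \tag{2.8}$$

**Lemma 3 (Overlap moments).** *For every integer $s\ge k/5$ we have $m_s\le N^{-1/15}$. If also $s\ge3$, then $x_*^2m_s\le CN^{-1/50}$.*

*Proof.* We have $N=\prod_{i=1}^k(1+n/i)$ and $m_{2j}^{-1}=\prod_{i=1}^j(1+n/(2i-1))$. The factors decrease, so for $2j\le k$,
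$$m_{2j}^{-2}\ge\prod_{i\le2j}(1+n/i)\ge N^{2j/k}.$$
Since $m_s$ decreases in $s$ and $m_1\le m_2^{1/2}$, we get $m_s\le N^{-s/(3k)}$ for $1\le s\le k$. This gives the first claim. For $s\ge3$,
$$m_s\le m_3^{2/3}m_s^{1/3}\le m_4^{1/2}N^{-1/45}\le\sqrt3\,d^{-1}N^{-1/45}.$$
The second claim follows from (2.4) and $k\le N$. ∎

### 2.3 The Kac–Rice intensity near $x_*$

**Lemma 4.** *For $N$ large, $\mathbb EJ_x^2\le C$ for all $x\ge x_0$. Moreover there is $B=B_{k,d}\asymp1$ such that*
$$\delta_0(x_*+t)=(1+o(1))\,\frac B\beta\,e^{-\beta t}\quad\text{uniformly for }|t|\le x_*-x_0. \tag{2.9}$$
*In particular $\delta_0(x_0)\ge cx_*^2$.*

*Proof.* For $x\ge x_0$ write $a=2\sqrt n\cosh\omega$ with $\omega>0$. By Lemma 1(a), $\cosh\omega=(x/x_*)\cosh w$. Hence $\omega\ge c$ for $N$ large.

• *Hermite ratios.* For $0\le t\le n$ let $\rho_t:=(a+\sqrt{a^2-4t})/2$. This function decreases in $t$, and satisfies $\rho_t=a-t/\rho_t$ and $\rho_n=\sqrt n\,e^\omega$. The ratios $R_j:=\mathrm{He}_{j+1}(a)/\mathrm{He}_j(a)$ satisfy $R_0=a$ and $R_j=a-j/R_{j-1}$. By induction $R_j\ge\rho_j$, and
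$$R_j-\rho_j=\frac{j(R_{j-1}-\rho_j)}{\rho_jR_{j-1}}\le e^{-2\omega}(R_{j-1}-\rho_j).$$
Also $\rho_{j-1}-\rho_j\le(a^2-4n)^{-1/2}\le C/a$. Summing a geometric series,
$$0\le R_j-\rho_t\le C/a\qquad(j\le t\le j+1\le n). \tag{2.10}$$
Since $\rho_t\ge a/2$ and $n\le a^2$, it follows that
$$\mathrm{He}_n(a)=\prod_{j<n}R_j\asymp\exp\int_0^n\log\rho_t\,dt=n^{n/2}\exp\Big(n\omega+\frac n2e^{-2\omega}\Big). \tag{2.11}$$

• *Second moment of the determinant.* Recall that $\mathbb E\det(aI-G)=\mathrm{He}_n(a)$. For a fixed symmetric matrix $Z$, let $e_j(Z)$ be the sum of its principal minors of size $j$. Diagonalizing $Z$ gives
$$\mathbb E\det(aI-G-Z)=\sum_j(-1)^j\,\mathrm{He}_{n-j}(a)\,e_j(Z).$$
If $\Phi$ is a polynomial in a standard Gaussian vector $g$ and $\mathbb E\Phi(g+\zeta)=\sum_\alpha c_\alpha\zeta^\alpha$, the Hermite expansion gives $\mathbb E\Phi^2=\sum_\alpha\alpha!\,c_\alpha^2$. We apply this with $Z_{ii}=\sqrt2\zeta_{ii}$ and $Z_{ij}=\zeta_{ij}$ for $i<j$.

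Distinct principal minors have no monomial in common. A minor of size $j$ contributes $\sum_{\pi\in S_j}2^{\#\text{cycles}(\pi)}=(j+1)!$. Indeed, a fixed point gets a factor $2$ from the diagonal variance, a transposition from $\alpha!$, and a longer cycle from its two orientations. Hence
$$\mathbb E\det(aI-G)^2=\sum_{j=0}^n\binom nj(j+1)!\,\mathrm{He}_{n-j}(a)^2\le\mathrm{He}_n(a)^2\sum_{j\ge0}(j+1)e^{-2j\omega}\le C\,\mathrm{He}_n(a)^2.$$
This proves $\mathbb EJ_x^2\le C$.

• *The intensity.* Define $\tilde p$ as in (1.1), with $\mathrm{He}_n(a)$ in place of $\mathbb E|\det(aI-G)|$. The determinant can be negative only if $\lambda_{\max}(G)>a$. By (2.7) with $\xi(s)=2s^2$, this has probability at most $e^{-cx_*^2}$. By Cauchy–Schwarz, $p=(1+o(1))\tilde p$ uniformly on $[x_0,\infty)$.

By (2.11), Stirling's formula and Lemma 1(a),
$$B:=\tilde p(x_*)\asymp\exp\Big(\frac n2\Big[L+\frac{y+k}{1+y}-E_0^2\Big]\Big)=1.$$
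From $\mathrm{He}_n'=n\mathrm{He}_{n-1}$ and (2.10),
$$-(\log\tilde p)'(x)=H(x)+O(1/x_*),\qquad H(x):=x-\sqrt{\tfrac k{k-1}}\;\frac{a-\sqrt{a^2-4n}}2.$$
Here $H(x_*)=\beta$, and $1\le H'\le C$ on $[x_0,\infty)$. So $\tilde p(x_*+t)=(1+o(1))Be^{-\beta t}$ for $x_0-x_*\le t\le x_*^{-1/2}$. Beyond this range, $\tilde p$ decays at rate at least $\beta/2$. Integration gives (2.9). The last claim follows from $x_*/4\le\beta\le x_*$. ∎

## 3 The field around a planted critical point

We show that, with high probability, no point appreciably correlated with $\tau_0$ competes with the planted maximum. For $0<\vartheta<\pi/2$ put $q=\cos\vartheta$ and
$$Y_\vartheta(v):=\frac{\langle W^0,\theta^{\otimes k}\rangle}{1-q^k}=\sum_{j=2}^kc_j(\vartheta)X_j(v),\qquad c_j:=\frac{\gamma_j}{1-q^k}.$$
The $c_j$ extend continuously to $[0,\pi/2]$. Each $Y_\vartheta$ is a field of the type considered in Lemma 2, with $m=n$ and
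$$V(q)=\frac{1-q^{2k}-kq^{2k-2}(1-q^2)}{(1-q^k)^2},\qquad D(q)=\frac{k(1-q^2)(1-q^{2k-2})}{(1-q^k)^2}. \tag{3.1}$$

**Lemma 5 (Band parameters).** *Let $h(q):=(q-q^{k-1})/(1-q^k)$.*

*(a) We have $D=k(1-h^2)$, the function $h$ increases on $(0,1)$, and $D\ge1$, $V\le4$.*

*(b) For each $q\in(0,1)$, at least one of the following holds:*
$$\text{(A)}\quad D\le(1-c)E_0^2,\qquad\qquad\text{(B)}\quad V\le1+0.98\,h^2/z.$$

*(c) $\sum_jc_j'(\vartheta)^2\le Ck$.*

*Proof.* See Appendix A. ∎

**Proposition 4 (No nearby competitor).** *Let $\mathcal G$ be the event that*
$$|\langle W^0,\tau\rangle|\le x_0\big(1-|\langle\tau,\tau_0\rangle|\big)\quad\text{for all }\tau\in\mathcal O\text{ with }|\langle\tau,\tau_0\rangle|\ge r_1.$$
*For $N$ large, $\mathbb P(\mathcal G^c)\le CN^{-c}$.*

*Proof.* Put $q_1=r_1^{1/k}=\cos\vartheta_1$. Replacing $\theta$ by $-\theta$ if necessary, we see that $\mathcal G$ holds when $\max_v|Y_\vartheta(v)|\le x_0$ for all $\vartheta\in(0,\vartheta_1]$.

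• *Discretization.* We have $k\vartheta_1^2/2\le\log(1/r_1)\le Cx_*^2$. Split $(0,\vartheta_1]$ into at most $Cx_*^3$ intervals of length at most $x_*^{-2}k^{-1/2}$.

Let $U_\vartheta:=k^{-1/2}\max_v|\partial_\vartheta Y_\vartheta(v)|$. By Lemma 5(c), the field $k^{-1/2}\partial_\vartheta Y_\vartheta$ has parameters $V\le C$ and $D\le Ck$. So (2.5) with $\eta=k$ gives $\mathbb Ee^{x_*U_\vartheta}\le e^{Cx_*^2}$. By the inequalities of Jensen and Markov, the average of $U_\vartheta$ over a given interval is at most $Cx_*$, except with probability $e^{-x_*^2}$. In that case $Y_\vartheta(v)$ varies by at most $C/x_*$ over the interval, for every $v$.

It remains to bound $\max|Y_\vartheta|$ by $x_1:=x_0-C/x_*$ at the right endpoint of each interval.

• *One band.* In case (A), $\sqrt{nD}\le(1-c)x_*$ and $V\le4$. So (2.7) gives $\mathbb P\{\max|Y_\vartheta|>x_1\}\le2e^{-cx_*^2}$.

In case (B), take $\eta=y(1-h^2)^{0.02}$. By concavity,
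$$\frac D\eta=\frac{(1-h^2)^{0.98}}z\le\frac{1-0.98h^2}z,\qquad\text{so}\qquad V+\frac D\eta\le1+\frac1z.$$
We have $x_*^2=n(1+1/z)L$ and $x_*^2-x_1^2\le24\log x_*+C$. Hence (2.6) gives
$$\mathbb P\{\max|Y_\vartheta|>x_1\}\le Cx_*^{12}\Big(\frac{1+\eta}{1+y}\Big)^{n/2}.$$
Since $1-h^2\ge1/k$, we have $\eta\ge z\ge1/3$. Therefore $\log\frac{1+y}{1+\eta}\ge\frac14\log\frac y\eta$, and the probability is at most $Cx_*^{12}(1-h^2)^{n/400}$.

• *Union bound.* By (2.4) and $1-h^2\ge1/k$, every term of the form $e^{-cx_*^2}$ is at most $(1-h(q_1)^2)^{c'n}$. Next, (3.1) gives $1-h(q_1)^2\le(1-q_1^2)/(1-r_1)^2$, and $nr_1\le C$. Using the monotonicity of $h$, we obtain
$$\mathbb P(\mathcal G^c)\le Cx_*^{15}(1-q_1^2)^{c_1n/2} \tag{3.2}$$
for an absolute constant $c_1\in(0,1]$.

• *Comparison with $N$.* Projecting a spherical cap onto its base shows that
$$\mathbb P\{|\langle\theta,\theta_0\rangle|\ge q_1\}\ge cd^{-1/2}(1-q_1^2)^{n/2}.$$
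By Markov's inequality the left side is at most $m_k/r_1$. Lemma 3 then gives $(1-q_1^2)^{n/2}\le Cx_*N^{-1/100}$. So (3.2) is at most $C(d\log k)^8N^{-c_1/100}$.

If $k\ge k_0$, then $N\ge d^{k_0}/k_0!$ and $N\ge k$. The claim follows in this case if $k_0$ is a large enough absolute constant.

If $k<k_0$, then $x_*^2\le Cd$ and $N\le d^k$. Hence $q_1\ge cd^{-1/k-1/200}\ge cd^{-0.34}$. In this case (3.2) is at most $Cd^8\exp(-cd^{0.32})\le CN^{-1}$. ∎

## 4 Decoupling by rotation invariance

Planting a critical point changes $PW$, and the weight $J_x$ depends on $QW$. We show that $M$ is almost insensitive to both. Let $\bar P$ and $\bar Q$ be the averages of $P$ and $Q$ over a uniform base point $\theta_0$.

**Lemma 6 (Averaged projections).** *With $s=\lfloor3k/4\rfloor$, and for all $\tau\in\mathcal O$,*
$$\|\bar P\|_{\rm op}\le4m_s,\qquad\langle\bar P\tau,\tau\rangle\le4m_{2s},\qquad\|\bar Q\|_{\rm op}\le3m_{\lfloor k/3\rfloor}.$$

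*Proof.* For $S\subset\{1,\dots,k\}$, let $\Pi_S$ act on $(\mathbb R^d)^{\otimes k}$ as $\theta_0\theta_0^\top$ on the factors in $S$, and as the identity on the others. These projections commute. The operators $P$ and $Q$ are the restrictions to $\mathcal T$ of the joint spectral projections on which at most one, respectively at most two, of the $\Pi_{\{i\}}$ vanish.

Partition $\{1,\dots,k\}$ into at most four blocks $S$ of size at most $\lceil k/4\rceil$. Then $P\preceq\sum_S\Pi_{S^c}$ as quadratic forms on $\mathcal T$, and $|S^c|\ge s$. Likewise $Q\preceq\sum_S\Pi_S$ for three disjoint blocks of size $\lfloor k/3\rfloor$.

The average of $\Pi_S$ has the same norm as the integral operator with kernel $\langle\theta,\theta'\rangle^{|S|}$ on the sphere. By Schur's test this norm is at most $m_{|S|}$. Finally, the average of $\langle\Pi_S\tau,\tau\rangle$ is $m_{2|S|}$. ∎

**Proposition 5 (Removing the value and the gradient).** *Let $M^0:=\max_{\tau\in\mathcal O}\langle W^0,\tau\rangle$. Then $x_*\,\mathbb E|M-M^0|\le CN^{-1/100}$.*

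*Proof.* By Jensen's inequality, $\mathbb E[M\mid W^0]\ge M^0$. Hence
$$\mathbb E|M-M^0|\le\big(\mathbb E\operatorname{Var}(M\mid W^0)\big)^{1/2}+(\mathbb EM-\mathbb EM^0).$$

• *First term.* The gradient of $M$ as a function of $W$ is the maximizer $\hat\tau$, which is uniform on $\mathcal O$. The Gaussian Poincaré inequality in the variable $PW$ gives
$$\mathbb E\operatorname{Var}(M\mid W^0)\le\mathbb E\|P\hat\tau\|^2\le4m_{2s}.$$
Since $2s\ge\max(3,k/5)$, Lemma 3 bounds this by $Cx_*^{-2}N^{-1/50}$.

• *Second term.* The value of $\mathbb EM^0$ does not depend on $\theta_0$. Averaging over $\theta_0$ and using convexity,
$$\mathbb EM^0\ge\mathbb E\max_{\tau\in\mathcal O}\langle W-\bar PW,\tau\rangle\ge\mathbb EM-\mathbb E\|\bar PW\|_\infty.$$
The vector $\|\bar P\|_{\rm op}W$ has the law of $\bar PW$ plus an independent centred Gaussian vector. Therefore $\mathbb E\|\bar PW\|_\infty\le\|\bar P\|_{\rm op}\,\mathbb E\Gamma\le Cm_sx_*$. If $k\ge4$, then $s\ge\max(3,k/5)$, and Lemma 3 finishes the proof.

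• *The case $k=3$.* Put $(\operatorname{tr}T)_i=\sum_jT_{ijj}$. The bound $P\preceq\sum_i\Pi_{\{i\}^c}$ and the fourth moments of $\theta_0$ give
$$\langle\bar PT,T\rangle\le\frac{3\,(2\|T\|^2+|\operatorname{tr}T|^2)}{d(d+2)},\qquad\text{where }|\operatorname{tr}T|^2\le d\|T\|^2.$$
The space $\mathcal T$ is the sum of two non-isomorphic irreducible $O(d)$-modules: the traceless tensors, and the forms $\theta\mapsto\langle v,\theta\rangle|\theta|^2$. So $\bar P$ acts on them by non-negative scalars, at most $6/d^2$ and $3/d$ respectively.

The form $\langle v,\theta\rangle|\theta|^2$ has supremum $|v|$ and squared Frobenius norm $(d+2)|v|^2/3$. The second module has dimension $d$, so the component of $W$ in it satisfies $\mathbb E|v|^2\le3$. Thus
$$\mathbb E\|\bar PW\|_\infty\le6d^{-2}\,\mathbb E\Gamma+C/d\le C/d.$$
Since $x_*\le C\sqrt d$ and $N\le d^3$, the claim follows. ∎

**Proposition 6 (Removing the Hessian weight).** *For $N$ large and $x\ge x_0$,*
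$$\big|\mathbb E[J_x\mathbf 1_{\{M\le x\}}]-F(x)\big|\le CN^{-1/30}.$$

*Proof.* Let $g:=\mathbf 1_{\{M\le x\}}-F(x)$. Let $g_j\in\mathcal T^{\otimes j}$, $j\ge1$, be its Wiener chaos kernels, so that $\sum_jj!\,\|g_j\|^2=\mathbb Eg^2\le1$. The kernels of $\mathbb E[g\mid QW]$ are $Q^{\otimes j}g_j$. Hence
$$\mathbb E\big[\mathbb E[g\mid QW]^2\big]=\sum_{j\ge1}j!\,\langle g_j,Q^{\otimes j}g_j\rangle\le\sum_{j\ge1}j!\,\langle g_j,(Q\otimes I^{\otimes(j-1)})g_j\rangle.$$
Because $g$ is $O(d)$-invariant, the left side does not depend on $\theta_0$. Averaging the right side over $\theta_0$ bounds it by $\|\bar Q\|_{\rm op}$. By Lemmas 3 and 6, this is at most $3N^{-1/15}$.

Finally, $J_x$ is a function of $QW$ with $\mathbb EJ_x=1$ and $\mathbb EJ_x^2\le C$. The claim follows from Cauchy–Schwarz. ∎

## 5 Proofs of the main results

*Proof of Theorem 1.* By (2.3), $f\le\iota p$. This gives the upper bound in (1.3). It also shows that the left side of (1.2) never exceeds $1$. So in proving (1.2) we may assume that $N$ is large.

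• *Comparison of events.* Let $x\ge x_0$. On $\mathcal G$, every $\tau$ with $|\langle\tau,\tau_0\rangle|\ge r_1$ satisfies the constraint in the definition of $A_x$, and also $\langle W^0,\tau\rangle\le x$. Considering the remaining $\tau$, we find that on $\mathcal G$,
$$M^0\le(1-r_1)x\ \Longrightarrow\ A_x\ \Longrightarrow\ M^0\le(1+r_1)x.$$
Consequently
$$\mathbb P\big(A_x\triangle\{M\le x\}\big)\le\mathbb P(\mathcal G^c)+\mathbb P\{|M-M^0|>r_1x_0\}+\mathbb P\{|M-x|\le2r_1x\}.$$
The first term is at most $CN^{-c}$ by Proposition 4. The second is at most $CN^{-1/200}$ by Proposition 5 and Markov's inequality. The third is at most $CN^{-1/200}$ by (2.8).

• *The differential equation.* By Cauchy–Schwarz and Lemma 4, replacing $A_x$ by $\{M\le x\}$ changes the expectation in (2.3) by at most $CN^{-c}$. Proposition 6 then gives
$$|F'(x)-\iota p(x)F(x)|\le\varepsilon\,\iota p(x)\quad\text{for }x\ge x_0,\qquad\varepsilon:=CN^{-c}.$$
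Since $\delta_0'=-p$, this reads $|(Fe^{\iota\delta_0})'|\le-\varepsilon\,(e^{\iota\delta_0})'$. Integrating from $u\ge x_0$ to $\infty$ and dividing by $e^{\iota\delta_0(u)}$, we get
$$|F(u)-e^{-\iota\delta_0(u)}|\le\varepsilon\big(1-e^{-\iota\delta_0(u)}\big).$$
This is (1.2) for $u\ge x_0$.

For $u<x_0$, both $F(u)$ and $e^{-\iota\delta_0(u)}$ are at most $\varepsilon+e^{-\iota\delta_0(x_0)}$. By Lemma 4 and (2.4) this is at most $CN^{-c}$. So (1.2) holds there too.

• *The lower bound in (1.3).* For large $N$ it follows from (1.2). Fix one of the finitely many remaining pairs $(k,d)$. The event $A_x$ contains $\{\sup_{\vartheta,v}|Y_\vartheta(v)|\le x\}$, and this supremum is almost surely finite. Also $J_x\to1$ in $L^1$ as $x\to\infty$. By (2.3), $\mathbb P\{M>u\}/\delta_0(u)\to\iota$ as $u\to\infty$. On any half-line $(-\infty,u_0]$, the probability $\mathbb P\{M>u\}$ is bounded away from zero. This proves the bound. ∎

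*Proof of Corollary 3.* Take any sequence of pairs with $N\to\infty$. By (2.9), $\delta_0(x_0)\to\infty$ and $\delta_0(x_*)\to0$. So $u_*\in(x_0,x_*)$, and (2.9) gives
$$u_*=x_*-\frac{\log\beta+O(1)}\beta. \tag{5.1}$$
For fixed $t$, the point $u_*+t/\beta$ eventually lies in the window of (2.9), because $x_*/4\le\beta\le x_*$. Hence $\iota\delta_0(u_*+t/\beta)\to e^{-t}$. By Theorem 1, $\beta(M-u_*)$ converges weakly to the Gumbel law.

By Theorem 2, these variables have log-concave densities. If log-concave densities $f_j$ converge weakly to a density $f_\infty$, then $\int e^{b|t|}|f_j-f_\infty|\,dt\to0$ for some $b>0$ [CS10, Proposition 2]. This gives convergence in total variation and of all moments. The Gumbel law has mean $\gamma_E$ and variance $\pi^2/6$, which gives the two asymptotic formulas.

Together with (5.1) and (2.4), they give (1.5) for all but finitely many $(k,d)$. Each remaining pair has a finite mean and a finite positive variance, so it suffices to adjust the constants. ∎

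## Appendix A. Deferred proofs

*Proof of Lemma 1.* The reciprocal of the right side of (1.4) equals $\int_0^1\frac{1-t}{1+ty}\,dt$. This decreases from $1/2$ to $0$ as $y$ increases, so $y$ exists and is unique. The right side of (1.4) is $2.58\ldots$ at $y=1$ and $3.08\ldots$ at $y=2$. Hence $y>1$ for all $k\ge3$, and $y<2$ for $k=3$.

• Equation (1.4) says that $L=y(y+k)/(k(1+y))$. Part (a) follows by substitution.

• The same equation gives
$$z=\frac{Le^L-e^L+1}{e^L-1}=\frac L2+\frac L2\coth\frac L2-1.$$
So $L/2\le z\le L$. This yields $z\ge\frac12\log2>\frac13$ and $L+1\le E_0^2\le L+2$. It also yields $k/3\le e^L-1\le kL$, so $L\asymp\log k$. This proves (b).

• Since $k=y/z$, we have $e^{2w}=(Le^L-e^L+1)/(e^L-1-L)$. After clearing denominators, (c) becomes
$$(L-4)e^{2L}+(2L^2+8)e^L-L-4\ge0.$$
The coefficients of $1$ and $L$ in the Taylor series vanish. For $j\ge2$, the coefficient of $L^j/j!$ is $2^{j-1}(j-8)+2j(j-1)+8$. It equals $0,0,0,0,4,28$ for $j=2,\dots,7$, and it is positive for $j\ge8$. Finally $w\ge\frac12\log\frac{11}9>\frac1{10}$. ∎

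*Proof of Lemma 5.* Write $q=e^{-2t}$, $b=(k-2)t$ and $s=q^{k-2}=e^{-2b}$.

• *Part (a).* The identity $(1-q^k)^2-(1-q^2)(1-q^{2k-2})=(q-q^{k-1})^2$ gives $D=k(1-h^2)$. We have $h=\sinh((k-2)t)/\sinh(kt)$, which decreases in $t$ because $x\coth x$ increases. Hence $h$ increases in $q$, $h\le(k-2)/k$ and $D\ge E_\infty^2\ge1$.

From (3.1) and $1-q^k=1-s+s(1-q^2)$,
$$\frac{V-1}{h^2}=\frac{s\,[\,2(1-s)-(k-2)(1-q^2)s\,]}{(1-s)^2}.$$
For $k=3$ this equals $2s+s^2$. For $k\ge4$, Bernoulli's inequality gives $(k-2)(1-q^2)\ge2(1-s)$. Thus
$$V-1\le\begin{cases}(2s+s^2)\,h^2,&k=3,\\2s\,h^2,&k\ge4.\end{cases} \tag{A.1}$$
In particular $V\le4$.

• *Part (b) when $b\le5w/3$.* Let $\ell(x)=\log(\sinh x/x)$. Then
$$D=\frac{k\sinh(2t)\sinh(2(k-1)t)}{\sinh^2(kt)}=E_\infty^2\exp\big(\ell(kt-b)+\ell(kt+b)-2\ell(kt)\big).$$
We have $\ell'''(x)=2\cosh x/\sinh^3x-2/x^3\le0$ for $x>0$. Indeed, $\sinh x\,(\cosh x)^{-1/3}$ has derivative $\frac23\cosh^{2/3}x+\frac13\cosh^{-4/3}x\ge1$, so it is at least $x$.

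The second difference of $\ell$ therefore decreases as its centre increases. Since $kt\ge b$,
$$D\le E_\infty^2e^{\ell(2b)-2\ell(b)}=E_\infty^2\,b\coth b\le E_\infty^2\Big(1+\frac{b^2}3\Big)\le E_\infty^2\Big(1+\frac{25}{27}w^2\Big).$$
By Lemma 1, $E_0^2\ge E_\infty^2(1+w^2)$ and $w\ge1/10$. So (A) holds.

• *Part (b) when $b>5w/3$.* By Lemma 1(c), $s\le(1+2z/3)^{-5/3}$. The function $2z(1+2z/3)^{-5/3}$ increases up to $z=9/4$, where it attains its maximum $4.5\cdot2.5^{-5/3}<0.98$. With (A.1) this gives (B) for $k\ge4$.

For $k=3$ we have $z<2/3$, so $2zs\le\frac43(13/9)^{-5/3}<0.73$. Also $zs^2\le z(1+2z/3)^{-10/3}<0.2$, the maximum of this function being attained at $z=9/14$. So (B) holds again.

• *Part (c).* Put $\sigma=k(1-q^2)$. The curve $(\gamma_j)_{0\le j\le k}$ lists the coordinates of $\theta^{\otimes k}$ in an orthonormal family. So it has norm $1$ and speed $\sqrt k$, and $\gamma_0=q^k$. If $\sigma\ge1$, then $1-q^k\ge1-e^{-1/2}$, and the claim follows from the quotient rule.

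If $\sigma<1$, put $\zeta=\sigma/(1-q^k)$. Differentiation gives
$$c_j'=c_j\,\frac{j-\zeta}{\sin\vartheta\cos\vartheta}.$$
From $\frac\sigma2(1-\frac\sigma4)\le1-q^k\le\frac\sigma2$ we get $2\le\zeta\le2+\sigma$. Also $c_j^2\le\zeta^2\sigma^{j-2}/j!$. Hence $\sum_{j\ge2}c_j^2(j-\zeta)^2\le C\sigma$. Since $\sin^2\vartheta\cos^2\vartheta\ge2\sigma/(3k)$, the claim follows. ∎

## References

[ABČ13] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66, 2013.

[ADD24] J.-M. Azaïs, F. Dalmao, Y. De Castro. Second maximum of a Gaussian random field and exact (t-)spacing test. Preprint, 2024.

[ADD26a] J.-M. Azaïs, F. Dalmao, Y. De Castro. Non-asymptotic tail bounds for the Kostlan–Shub–Smale field: Tensor PCA and spherical $k$-spin complexity. arXiv:2606.17665.

[ADD26b] J.-M. Azaïs, F. Dalmao, Y. De Castro. Non-asymptotic first- and second-order tail brackets for the Kostlan–Shub–Smale field and spherical $k$-spin complexity. arXiv:2611.09459.

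[AW09] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

[BH26] D. Beliaev, A. Hegde. High local maxima of stationary smooth Gaussian fields. arXiv:2602.20434.

[BK24] J. Baslingker, M. Krishnapur. Log-concavity in one-dimensional Coulomb gases and related ensembles. Preprint, 2024.

[CCK14] V. Chernozhukov, D. Chetverikov, K. Kato. Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42, 2014.

[CS10] M. Cule, R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4, 2010.

[DM26] S. Dartois, B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342.

[HS23] B. Huang, M. Sellke. A constructive proof of the spherical Parisi formula. Preprint, 2023.

[KT22] K. Kozhasov, J. Tonelli-Cueto. Probabilistic bounds on best rank-one approximation ratio. arXiv:2201.02191.

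[Pit96] V. Piterbarg. *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* AMS, 1996.

[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[Sto25] M. Stojnic. Ground state energies of multipartite $p$-spin models – partially lifted RDT view. arXiv:2509.05916.

[Sub17] E. Subag. The complexity of spherical $p$-spin models – a second moment approach. *Ann. Probab.* 45, 2017.

[SZ17] E. Subag, O. Zeitouni. The extremal process of critical points of the pure $p$-spin spherical spin glass model. *Probab. Theory Related Fields* 168, 2017.

[TTA05] J. Taylor, A. Takemura, R. Adler. Validity of the expected Euler characteristic heuristic. *Ann. Probab.* 33, 2005.
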